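\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\title{Learning Multi-Index Models from Nearly Noiseless Observations:\\
Sharp Rates using Huberized Contrasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

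\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a hidden $p$-dimensional subspace of $\R^n$ from
$m$ observations $y_i=g(U^\top x_i)+e_i$, with Gaussian inputs and an
unknown, possibly non-monotone link $g$ of H\"older smoothness $\alpha>1$.
At constant noise the error is of order $\sqrt{n/m}$. We determine how far
it falls when the labels are cleaner. We find the minimax rate, up to
constant factors, for every fixed $p$ and $\alpha$, every noise level
$\sigma\in[0,1]$, and all $m\gtrsim n\log n$. For $p\ge3$ the rate is
$(\sigma+m^{-\alpha/p})\sqrt{n/m}$. In smaller latent dimension, rare
near-coincidences between samples improve it: without noise the gain is
$\sqrt{\log(m/n)}$ for $p=2$, and
$\sqrt{m/n}\,\log^{\lfloor\alpha\rfloor-1}(m/n)$ for $p=1$. The rate is
attained by a linear-time refinement of any pilot estimate of sufficiently
small constant error. The refinement applies Huber scores to local
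contrasts that cancel the link, and it needs only half of the labels to be
accurate to within $\sigma$. The lower bound holds near every link in the
interior of the class. It rests on a leave-one-out information inequality
that remains valid for noiseless data.
\end{abstract}

\section{Introduction}\label{sec:intro}

Multi-index models are a standard setting for both dimension reduction and
feature learning. The label depends on a high-dimensional input through a
few linear features, and the learner has to find these features without
knowing how they are combined. Often the labels come from a simulator or a
teacher network and contain little or no noise. The data are
\begin{equation}\label{eq:model}
y_i=g(U^\top x_i)+e_i,\qquad i=1,\dots,m,
\end{equation}
where $U\in\R^{n\times p}$ has orthonormal columns, $g:\R^p\to\R$ is
unknown, and $e_i$ has scale $\sigma$. The goal is the column span of $U$.
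How accurately can it be learned when $\sigma$ is small, or zero?

Most of the theory for \eqref{eq:model} treats $\sigma$ as a constant.
Inverse regression \cite{li1991}, structure adaptation
\cite{hristache2001,xia2002,dalalyan2008} and smoothed gradient outer
products \cite{yuan2023} aim at the rate $m^{-1/2}$. Work on Gaussian inputs
\cite{dudeja2018,damian2024,damian2025} concentrates on the sample size at
which efficient algorithms start to succeed. For $p=1$, the bound of Plan
and Vershynin \cite{plan2016} counts the nonlinearity as noise, and so stays
of order $m^{-1/2}$ at $\sigma=0$. Faster rates are known in two
situations. One is a polynomial link, which Chen and Meka \cite{chen2020}
learn from noiseless data with polylogarithmic dependence on the accuracy.
The other, closest to our work, is a single index with an invertible link.
Pananjady and Foster \cite{pananjady2021} obtain an error that decreases
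with $\sigma$, down to a floor set by an estimate of the inverse link, and
they also study identifiability without noise. Slicing the response gives
error $m^{-1}$, up to logarithms, for noiseless monotone links
\cite{kereta2019,lanteri2020}. These methods use the fact that close
responses have close indices, which fails for $p\ge2$. As far as we know,
the optimal low-noise rate for nonparametric multi-index models has
remained open.

We show that for links of smoothness $\alpha>1$ it is
\begin{equation}\label{eq:rate}
\eps_*\asymp\sigma\sqrt{\frac nm}+
\begin{cases}
\sqrt{\dfrac{\sigma a_mn}{m\,\ell^{\,r-1}}}+\dfrac{a_mn}{m\,\ell^{\,r-1}},&p=1,\\[3mm]
a_m\sqrt{\dfrac n{m\,\ell}},&p=2,\\[3mm]
a_m\sqrt{\dfrac nm},&p\ge3,
\end{cases}
\end{equation}
where $a_m=m^{-\alpha/p}$, $r=\lfloor\alpha\rfloor$ and
$\ell=\log(e+\min\{m/n,\,a_m/\sigma\})$, with $a_m/0=\infty$. The scale
$a_m$ is the typical error of interpolating the link from $m$ exact values
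(cf.\ \cite{bauer2017}).

\subsection{Contributions}
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Rate (Sec.~\ref{sec:formulation}).} A single equation
$\cJ_m(\eps_*)=n$ produces all the regimes in \eqref{eq:rate}, including
the logarithms.
\item \textbf{Algorithm (Sec.~\ref{sec:algorithm}).} An iteration based on
Huberized contrasts contracts the error until it is of order $\eps_*$
(Theorem~\ref{thm:stage}). It takes $O(mn)$ operations and needs the
gradient of the link only to constant accuracy.
\item \textbf{Statistical theory (Sec.~\ref{sec:theory}).} We prove
matching upper and lower bounds (Theorems~\ref{thm:upper}
and~\ref{thm:lower}). The lower bound controls the information in each
sample by the freedom left to the link at that sample once all its other
observed values are fixed (Lemma~\ref{lem:info}).
\end{enumerate}

Two auxiliary lemmas are proved in Appendices~\ref{app:pilot}
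and~\ref{app:small}. Every other proof follows its statement.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Model and assumptions}

A \emph{frame} is a matrix $V\in\R^{n\times p}$ with $V^\top V=I_p$. We
measure error by the metric on column spans
\[
\dist(V,U)=\norm{(I-VV^\top)U}_F=2^{-1/2}\norm{VV^\top-UU^\top}_F .
\]
Unmarked norms are Euclidean or operator norms. Positive constants $c,C$,
and those hidden in $\asymp$ and $\lesssim$, depend only on $(p,\alpha,L)$
and may change from line to line.

\begin{assumption}[Inputs]\label{as:design}
The $x_i$ are independent $\mathcal N(0,I_n)$ vectors, $n>p$, and $U$ is a
frame.
\end{assumption}

\begin{assumption}[Link]\label{as:link}
Let $\alpha>1$, $r=\lfloor\alpha\rfloor$ and
$[f]_\alpha=\sup_{s\ne t}\norm{D^rf(s)-D^rf(t)}/\norm{s-t}^{\alpha-r}$.
The link belongs to the class $\cG(\alpha,L)$ of $g\in C^r(\R^p)$ with
\[
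|g(0)|\le L,\qquad\max_{1\le j\le r}\sup_u\norm{D^jg(u)}\le L,\qquad
[g]_\alpha\le L,\qquad
\E\,\nabla g(u)\nabla g(u)^\top\succeq L^{-2}I_p,
\]
where $u\sim\mathcal N(0,I_p)$ in the last condition.
\end{assumption}

The last condition says that $g$ uses all $p$ directions. The class is
invariant under rotations of $\R^p$, and it contains $\sum_j\sin u_j$ when
$L\ge3\sqrt p$.

\begin{assumption}[Noise]\label{as:noise}
The $e_i$ are iid and independent of the inputs, with $\E e_i=0$,
$\E e_i^2\le1$, and $\Prob\{|e_i|\le\sigma\}\ge\frac12$ for some
$\sigma\in[0,1]$.
\end{assumption}

This covers $\mathcal N(0,\sigma^2)$ noise. It also allows half of the
labels to carry errors of order one when $\sigma=0$. The two moment
conditions are used only for the pilot estimate.

\subsection{The information function}

Let $\omega_1,\omega_2,\dots$ be independent and uniform on $[0,1]$. Put
$\omega=\omega_1\cdots\omega_r$ if $p=1$, $\omega=\sqrt{\omega_1}$ if $p=2$,
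and $\omega=1$ if $p\ge3$. Define
\begin{equation}\label{eq:J}
\cJ_m(\eps)=m\,\E\frac{\eps^2}{(\sigma+\eps+a_m\omega)^2}
=\frac{m\eps^2}{a_m^2}\,\Lambda\Bigl(\frac{\sigma+\eps}{a_m}\Bigr),
\qquad\Lambda(\tau)=\E(\tau+\omega)^{-2}.
\end{equation}
On $(0,\infty)$ this function increases continuously and strictly from $0$
to $m$. For $m\ge4n$ we \emph{define} $\eps_*$ by $\cJ_m(\eps_*)=n$.

Every random variable $w\ge0$ satisfies
\begin{equation}\label{eq:layer}
\E(\tau+w)^{-2}=\int_0^\infty\frac{2\,\Prob\{w\le s\}}{(\tau+s)^3}\,ds,
\end{equation}
and $\Prob\{\omega_1\cdots\omega_r\le s\}=s\sum_{i=0}^{r-1}\log^i(1/s)/i!$
for $s\le1$. Hence $\Lambda(\tau)\asymp\tau^{-2}$ for $\tau\ge1$, while for
$\tau\le3$
\begin{equation}\label{eq:Lambda}
\Lambda(\tau)\asymp
\begin{cases}
\tau^{-1}\log^{r-1}(e+1/\tau),&p=1,\\
\log(e+1/\tau),&p=2,\\
1,&p\ge3.
\end{cases}
\end{equation}

\begin{lemma}[Properties of $\cJ$]\label{lem:calc}
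\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $N\le m$, then $\cJ_N(\eps)\ge(N/m)^{1+2\alpha/p}\cJ_m(\eps)$.
\item If $\eps\ge\sigma+a_m$, then $\cJ_m(\eps)\ge m/4$. If
$\eps\le\sigma+a_m$ and $0<t\le1$, then
$\cJ_m(t\eps)\le C\sqrt t\,\cJ_m(\eps)$.
\item If $m\ge4n$, then $c\,a_m(n/m)^2\le\eps_*\le\sigma+a_m$, and
\eqref{eq:rate} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the first claim in (b) follow from \eqref{eq:J} and
$\omega\le1$. For the second claim put $\tau=(\sigma+\eps)/a_m$ and
$\tau'=(\sigma+t\eps)/a_m$, so that
$\cJ_m(t\eps)/\cJ_m(\eps)=t^2\Lambda(\tau')/\Lambda(\tau)$. If
$\sigma\ge a_m$, then $\tau'\ge\tau/3$ and $\Lambda(\tau')\le9\Lambda(\tau)$.
Otherwise $\tau\le3$, and \eqref{eq:Lambda} gives
$\Lambda(\tau')\le\Lambda(t\tau)\le Ct^{-3/2}\Lambda(\tau)$.

The two bounds in (c) follow from (b) at $\eps=\sigma+a_m$. For
\eqref{eq:rate}, write $t=\eps_*/a_m$ and $s=\sigma/a_m$, so that
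$t^2\Lambda(s+t)=n/m$ and $t\le s+1$. If $s\ge1$, then
$t\asymp s\sqrt{n/m}$, and the first term of \eqref{eq:rate} dominates.
If $s<1$, then $c(n/m)^2\le t\le C\sqrt{n/m}$, and therefore
$\log(e+1/(s+t))\asymp\ell$. In the three cases of \eqref{eq:Lambda}, $n/m$
is of order $t^2\ell^{r-1}/(s+t)$, $t^2\ell$ and $t^2$. Solving for $t$
gives the case-dependent term of \eqref{eq:rate}, which now dominates.
\end{proof}

\section{Algorithm and Convergence}\label{sec:algorithm}

A \emph{contrast} is a linear combination of nearby samples that almost
cancels every smooth function. Such differences are classical in partially
linear models \cite{wang2011}, and unusually close pairs are known to help
in variance estimation under random design \cite{shen2020}. We need
contrasts that come with a computable bound $w$ on what is left uncancelled.

\begin{lemma}[Contrasts]\label{lem:contrast}
There is an integer $q=q(p,r)$ with the following property. From almost
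every $t_1,\dots,t_q\in[0,1]^p$ one can compute, in $O(1)$ operations, a
unit vector $\lambda\in\R^q$ and a number $w\in[0,1]$ such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|\sum_l\lambda_lf(t_l)|\le C[f]_\alpha\,w$ for every $f\in C^r(\R^p)$
with $[f]_\alpha<\infty$;
\item for independent uniform $t_l$, $\E(\tau+w)^{-2}\ge c\Lambda(\tau)$
for all $\tau>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:layer}, (ii) holds if $\Prob\{w\le s\}\ge c\,\Prob\{\omega\le s\}$
for all $s$.

\emph{One index.} Take $q=r+2$. Let $\lambda$ be the normalized vector of
weights $\prod_{k\ne l}(t_l-t_k)^{-1}$ of the divided difference
$f[t_1,\dots,t_q]$, and let $w=\prod_{l=2}^{r+1}|t_l-t_1|$. Let $d\le1$ be
the diameter of the points. By the recursion and the mean value theorem for
divided differences, $d\,f[t_1,\dots,t_q]$ is the difference of two values
of $f^{(r)}/r!$ in their convex hull. The norm of the weight vector is at
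least the modulus of its first entry. Thus
\[
\Bigl|\sum_l\lambda_lf(t_l)\Bigr|
\le[f]_\alpha d^{\alpha-r-1}\,w\,|t_q-t_1|\le[f]_\alpha w .
\]
Given $t_1$, the factors of $w$ are independent, and each is stochastically
smaller than a uniform variable. This proves (ii).

\emph{Several indices.} Let $q-2$ be the dimension of the space of
polynomials of degree at most $r$. For almost every $t_3,\dots,t_q$ there is
a unique $\lambda'\in\R^{q-2}$ with
$\sum_{l\ge3}\lambda'_lP(t_l)=P(t_2)-P(t_1)$ for all such polynomials $P$.
Let $\lambda$ be $(1,-1,\lambda')$ normalized, and let
$w=\min\{1,\norm{t_1-t_2}+\norm{\lambda'}\}$. Then $\lambda$ annihilates the
degree-$r$ Taylor polynomial of $f$ at $0$. The remainder and its gradient
are at most $C[f]_\alpha$ on the cube, which gives (i). With probability at
least $\frac12$ over $t_3,\dots,t_q$, the inverse of the interpolation matrix
has norm at most $C$, and then $w\le C\norm{t_1-t_2}$. So
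$\Prob\{w\le s\}\ge cs^p$ for $s\le1$. Together with $w\le1$ this gives (ii).
\end{proof}

Fix a cube $Q=[-K,K]^p$ whose complement has standard Gaussian measure at
most $1/(2L^4)$. For orthogonal $O$, the pair $(UO,g(O\,\cdot))$ describes
the same model as $(U,g)$.

\begin{definition}[Pilot]\label{def:pilot}
A frame $V$ and a map $G:Q\to\R^p$ with $\norm G\le L$ are
\emph{$\eta$-accurate} if, for one of these descriptions of the model,
\begin{equation}\label{eq:pilot}
\norm{V-U}_F\le\eta,\qquad\sup_Q\norm{G-\nabla g}\le\eta .
\end{equation}
\end{definition}

Let $\psi_h(t)=\max\{-h,\min\{t,h\}\}$ be the Huber score. As in structure
adaptation \cite{hristache2001,xia2002}, the algorithm forms neighborhoods
in the current estimate of the subspace.

\begin{framed}
\noindent\textbf{Algorithm HCR (Huberized contrast refinement).}
Constants $\eps_0,\varrho\in(0,1)$ and $C_H,C_*$. The input is an
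$\eps_0$-accurate pilot $(V_0,G)$ and $\lceil m/2\rceil$ further samples.
Put $\eps_t=\eps_0\varrho^t$ and $T=\min\{t\ge0:\eps_t\le C_*\eps_*\}$.
For $t=0,\dots,T-1$, set $V=V_t$ and $\eps=\eps_t$, and take
\[
N=N_t=\Bigl\lfloor\frac m{8(T-t)^2}+\frac m{4T}\Bigr\rfloor
\]
unused samples.
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item (Cells) Put $v_i=V^\top x_i$ and $z_i=x_i-Vv_i$. Divide $Q$ into
$\lceil N^{1/p}\rceil^p$ equal cubes. A cell is \emph{active} if it contains
at least $q$ of the $v_i$.
\item (Contrasts) In each active cell $j$, take the first $q$ samples,
rescale the cell to $[0,1]^p$, and apply Lemma~\ref{lem:contrast} to get
$\lambda$ and $w_j$. With $s_j$ the center of the cell, put
\[
\tilde y_j=\sum_l\lambda_ly_l,\qquad\tilde z_j=\sum_l\lambda_lz_l,\qquad
G_j=G(s_j),\qquad h_j=C_H(\sigma+\eps+a_Nw_j).
\]
\item (Step) With $H=\sum_jh_j^{-2}$, compute
$\widehat\Delta=H^{-1}\sum_jh_j^{-2}\psi_{h_j}(\tilde y_j)\,\tilde z_jG_j^\top$
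(zero if no cell is active). Let $V_{t+1}$ be the polar factor of
$V+L^{-2}\widehat\Delta$.
\end{enumerate}
Return $V_T$.
\end{framed}

The batches use at most $(\pi^2/48+1/4)m<m/2$ samples, and a stage costs
$O(Nn)$ operations.

\begin{remark}[Role of the Huber score]\label{rem:huber}
The proof below splits the step into a curvature part and a centered
multiplier part. To leading order, every cell adds a positive semidefinite
matrix to the curvature. A cell with badly corrupted labels therefore loses
its own contribution but cannot cancel that of the others. Takbiri
\cite{takbiri2026} uses a sign-definite splitting of this kind for a
Huberized loss with a known monotone link, and the same principle underlies
Huber regression with oblivious outliers \cite{dorsi2021}. Here the
centering comes from the Gaussian vectors $z_i$, so the noise need not be
symmetric.
\end{remark}

\begin{theorem}[Contraction of one stage]\label{thm:stage}
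There are constants $\eta,\varrho\in(0,1)$ and $C_H$ for which the following
holds. Let $(V,G)$ be fixed and satisfy \eqref{eq:pilot}, let
$\dist(V,U)\le\eps$, and suppose $\cJ\coloneqq\cJ_N(\eps)\ge Cn$. Then, with
probability at least $1-Ce^{-c\cJ}$, the next iterate $V^+$ satisfies
\[
\dist(V^+,U)\le\varrho\,\eps,\qquad\norm{V^+-V}_F\le C\eps .
\]
\end{theorem}

\begin{proof}
Since $N\ge\cJ$, we may assume that $N$ exceeds any given constant. Put
$A=U^\top V$ and $\Delta=(I-VV^\top)U$. Then $\norm A\le1$,
$\norm{A-I}\le\eta$, $\norm\Delta_F\le\min\{\eps,\eta\}$, and
\[
u_i\coloneqq U^\top x_i=Av_i+\Delta^\top z_i .
\]
The families $(v_i)$, $(z_i)$ and $(e_i)$ are independent. Let
$b_j=(C_H\eps/h_j)^2\in(0,1]$ and $B=\sum_jb_j$, so that
$h_j^{-2}/H=b_j/B$.

\emph{Weights.} The gradient of $g$ is H\"older continuous with exponent
$\alpha'=\min\{1,\alpha-1\}$ and constant $L$. Divide $Q$ into a constant
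number of equal boxes, on each of which $\nabla g$ varies by at most
$1/(8L)$. Assign each cell to a box containing its center. Each box receives
at least $cN$ cells, and there are at most $2^pN$ cells in all. A cell has
Gaussian mass of order $1/N$, so it is active with probability at least $c$.
Changing one $v_i$ changes the number of active cells in a box by at most
one. By McDiarmid's inequality, every box has at least $cN$ active cells,
except with probability $Ce^{-cN}$.

Condition on which cell, if any, contains each $v_i$. The rescaled
$q$-tuples are then independent, with densities between $c$ and $C$. Hence
$\E b_j\asymp\bar b$, where $\bar b$ is the mean for a uniform tuple, and
$N\bar b\ge c\cJ$ by Lemma~\ref{lem:contrast}(ii). Chernoff's bounds show
that, except with probability $Ce^{-c\cJ}$,
\begin{equation}\label{eq:weights}
B\ge c\cJ\qquad\text{and}\qquad\sum_{j\in\text{box}}b_j\ge cB
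\quad\text{for every box}.
\end{equation}
From now on we condition on $(v_i)$ satisfying \eqref{eq:weights}.

\emph{Curvature part.} Write
\[
\tilde y_j=\sum_l\lambda_lg(Av_l)+\sum_l\lambda_l[g(u_l)-g(Av_l)]
+\sum_l\lambda_le_l .
\]
In the rescaled coordinates of the cell, $g(A\,\cdot)$ has seminorm at most
$Ca_N$. So the first sum has modulus at most $Ca_Nw_j$, by
Lemma~\ref{lem:contrast}(i). The second has second moment at most
$qL^2\eps^2$. The third is independent of the second, and has modulus at
most $\sqrt q\,\sigma$ with probability at least $2^{-q}$. We can therefore
fix $C_H$ so that $P_j\coloneqq\Prob\{|\tilde y_j|<h_j\}\ge2^{-q-1}$.

Gaussian integration by parts in each $z_l$ gives
\[
\E\bigl[\psi_{h_j}(\tilde y_j)\tilde z_j\bigr]
=\Delta\sum_l\lambda_l^2\,
\E\bigl[\one\{|\tilde y_j|<h_j\}\nabla g(u_l)\bigr].
\]
Since $\E\norm{u_l-s_j}\le C(\eta+N^{-1/p})$, we have
$\E\norm{\nabla g(u_l)-G_j}\le C(\eta+N^{-1/p})^{\alpha'}$. Thus
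$\E\widehat\Delta=\Delta M$ for a $p\times p$ matrix $M$ with
\[
\norm{M-M_0}\le C(\eta+N^{-1/p})^{\alpha'},\qquad
M_0=\sum_j\frac{b_j}B\,P_j\,G_jG_j^\top\preceq L^2I .
\]
Let $\vartheta\in\R^p$ be a unit vector. By Assumption~\ref{as:link} and the
choice of $Q$, some point of $Q$ has
$\inner\vartheta{\nabla g}^2\ge1/(2L^2)$. If $\eta\le1/(16L)$, then
$|\inner\vartheta G|\ge1/(2L)$ throughout the box of that point. All terms
of $M_0$ are positive semidefinite, so we may keep this box alone. By
\eqref{eq:weights}, $M_0\succeq c_1I$, where $c_1$ does not depend on
$\eta$. For small $\eta$ and large $N$ we have
$\norm{MA^\top-M_0}\le c_1/2$, and hence
\begin{equation}\label{eq:contract}
\norm{I-L^{-2}MA^\top}\le1-\frac{c_1}{2L^2}.
\end{equation}

\emph{Multiplier part.} Let $E=\widehat\Delta-\E\widehat\Delta$. For a fixed
matrix $F$ with $\norm F_F=1$, the inner product $\inner F{\widehat\Delta}$
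is a sum of independent terms. The $j$th has modulus at most
$|\inner{\tilde z_j}{FG_j}|/(Hh_j)$, and $\inner{\tilde z_j}{FG_j}$ is a
centered Gaussian with variance at most $L^2$. So $\inner FE$ is sub-Gaussian
with variance proxy $C/H\le C\eps^2/\cJ$. A union bound over a
$\frac12$-net of size $5^{np}$ gives $\norm E_F\le c_1\eps/4$, except with
probability $2\cdot5^{np}e^{-c\cJ}$. The factor $5^{np}$ is absorbed because
$\cJ\ge Cn$.

\emph{Assembly.} Let $D=L^{-2}\widehat\Delta$. Since $V^\top D=0$, the
matrix $V+D$ has full rank, and it has the same span as $V^+$. Using
$U=VA^\top+\Delta$ and \eqref{eq:contract},
\[
\dist(V^+,U)\le\norm{U-(V+D)A^\top}_F
\le\norm{\Delta(I-L^{-2}MA^\top)}_F+L^{-2}\norm E_F
\le\Bigl(1-\frac{c_1}{4L^2}\Bigr)\eps .
\]
This defines $\varrho$. The polar factor is the frame nearest to $V+D$, so
$\norm{V^+-V}_F\le2\norm D_F\le C\eps$.
\end{proof}

\section{Statistical Recovery Theory}\label{sec:theory}

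\subsection{Main error bound}

\begin{lemma}[Pilot estimate]\label{lem:pilot}
For every $\eps_0>0$ there are $\delta,c',C'>0$, depending only on
$(\eps_0,p,\alpha,L)$, with the following property. Let $\mathcal V$ be a
fixed finite set of frames, one of which has $\dist(V,U)\le\delta$. From $N$
samples one can compute, in $C'|\mathcal V|Nn$ operations, a pilot that is
$\eps_0$-accurate with probability at least $1-C'|\mathcal V|e^{-c'N}$.
\end{lemma}

The proof is in Appendix~\ref{app:pilot}. A $\delta$-net of all frames, of
size $e^{O(n)}$, is always an admissible choice of $\mathcal V$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:design}--\ref{as:noise} hold and let
$m\ge Cn\log n$. Compute the pilot from $\lfloor m/2\rfloor$ samples, using
an admissible $\mathcal V$ of size $e^{O(n)}$, and run HCR on the rest. For
suitable constants, with probability at least $1-e^{-2n}$,
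\[
\dist(V_T,U)\le C_*\eps_* .
\]
\end{theorem}

\begin{proof}
Take $\eta,\varrho,C_H$ from Theorem~\ref{thm:stage}, and choose $\eps_0$
with $\eps_0+C\eps_0/(1-\varrho)\le\eta$. The pilot fails with probability
at most $e^{-cm}$. Otherwise, fix the description of the model for which it
is accurate. As long as the conclusion of Theorem~\ref{thm:stage} holds at
each stage, induction gives $\dist(V_t,U)\le\eps_t$ and
$\norm{V_t-U}_F\le\eta$. Each batch is independent of the past. It remains
to check the condition on $\cJ$ and to add up the failure probabilities.

By Lemma~\ref{lem:calc}(c), $T\le C\log m$. Let $j=T-t\ge1$. Then
$\eps_t\ge C_*\varrho^{1-j}\eps_*$ and $N_t\ge c\max\{m/j^2,m/T\}$. Apply
Lemma~\ref{lem:calc}(b) at sample size $N_t$, and then
Lemma~\ref{lem:calc}(a):
\[
\cJ_{N_t}(\eps_t)
\ge c\min\Bigl\{N_t,\sqrt{\eps_t/\eps_*}\,\cJ_{N_t}(\eps_*)\Bigr\}
\ge c\min\Bigl\{\frac mT,
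\frac{\sqrt{C_*}\,\varrho^{(1-j)/2}}{j^{2+4\alpha/p}}\,n\Bigr\}
\ge c\min\Bigl\{\frac m{\log m},\sqrt{C_*}\,jn\Bigr\}.
\]
If $C_*$ and $m/(n\log n)$ are large, this exceeds the required multiple of
$n$. The total failure probability is then at most
\[
e^{-cm}+CTe^{-cm/\log m}+C\sum_{j\ge1}e^{-c\sqrt{C_*}\,jn}\le e^{-2n}.
\qedhere
\]
\end{proof}

\begin{remark}[Computation]\label{rem:comp}
Searching a net takes time exponential in $n$. If an independent frame with
$\dist(V,U)\le\delta$ is available, we take $\mathcal V=\{V\}$, and the whole
procedure costs $O(mn)$. Reaching the optimal error is thus no harder than
reaching a small constant error, a problem whose complexity depends on the
link \cite{damian2024,damian2025}. For example, suppose the singular values
of $\Sigma=\E[g(u)(uu^\top-I)]$ are at least $1/L$. Then principal Hessian
directions \cite{li1992} supply $V$ in polynomial time from $N=O(n)$
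samples. Indeed, $N^{-1}\sum_i\psi_h(y_i)(x_ix_i^\top-I)$ is within
$C/h+Ch\sqrt{n/N}$ of $U\Sigma U^\top$ with probability $1-e^{-2n}$, and the
Davis--Kahan theorem applies for a large constant $h$.
\end{remark}

\subsection{A random link}

We turn to the lower bound. Fix $g_0\in\cG(\alpha,L/2)$, and put
$\mu=m^{1/p}$ and $\nu=(1+\alpha-r)/2\in(\alpha-r,1)$. Let $\chi$ be a smooth
function that equals $1$ on $[-1,1]^p$ and vanishes outside $[-2,2]^p$.
Define
\begin{equation}\label{eq:prior}
f_\xi(u)=c_0a_m\sum_{j\ge0}2^{-j(r+\nu)}\sum_{k\in\mathbb Z^p}
(\chi P_{jk})(2^j\mu u-k),
\end{equation}
where the $P_{jk}$ are polynomials of degree at most $r$, and $\xi$ is the
sequence of all their coefficients.

Suppose $\norm\xi_\infty\le1$. The $j$th layer of \eqref{eq:prior} has
derivatives of order $i\le r$ bounded by $Cc_0\mu^{i-\alpha}2^{-j\nu}$, and
seminorm at most $Cc_02^{j(\alpha-r-\nu)}$. Both bounds are summable in $j$.
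Fix $c_0$ so small that $\norm{f_\xi}_\infty\le a_m$, and that $[f_\xi]_\alpha$
and all derivatives of order $0,\dots,r$ are at most $1/L$. The existence of
$g_0$ forces $L\ge2$. By the triangle inequality,
$g_0+f_\xi\in\cG(\alpha,L)$.

Our random link is $g=g_0+f_\xi$, where the coordinates of $\xi$ are iid with
density $\cos^2(\pi t/2)$ on $[-1,1]$. This density is $C^1$ on $\R$, and
its score $-\pi\tan(\pi t/2)$ has mean zero and variance $\pi^2$.

Given points $u_2,\dots,u_m\in\R^p$, let
\begin{equation}\label{eq:W}
W(u)=\sup\bigl\{|f_d(u)|:\ d\text{ finitely supported},\ \norm d_2\le1,\
f_d(u_2)=\dots=f_d(u_m)=0\bigr\}.
\end{equation}
This is the power function of scattered data interpolation
\cite{wendland2005}. It measures how far $g(u)$ can move while the other
values stay fixed. As a supremum of $1$-Lipschitz functions, $W$ is
$1$-Lipschitz. Put $\Phi(t)=\min\{t^2,\sqrt t\}$.

\begin{lemma}[The link is rarely pinned down]\label{lem:small}
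Let $u_2,\dots,u_m$ be iid $\mathcal N(0,I_p)$. For every $u\in\R^p$ and
$0<\theta\le\sigma+a_m$,
\[
m\,\E\,\Phi\Bigl(\frac\theta{\sigma+W(u)}\Bigr)\le C\cJ_m(\theta).
\]
\end{lemma}

The proof is in Appendix~\ref{app:small}.

\subsection{Information in one observation}

Let $0<\theta\le\frac12$, and let $\mathbf e_1$ be the first coordinate
vector. Let $X'\in\R^{m\times p}$ and $\zeta\in\R^m$ have iid standard normal
entries, and let $e_i\sim\mathcal N(0,\sigma^2)$. All of these are independent
of each other and of $\xi$. Put
\begin{equation}\label{eq:channel}
\bar u_i=\bigl(\sqrt{1-\theta^2}\,X'_{i1},X'_{i2},\dots,X'_{ip}\bigr),\qquad
u_i=\bar u_i+\theta\zeta_i\mathbf e_1,\qquad y_i=g(u_i)+e_i .
\end{equation}
The $u_i$ are iid $\mathcal N(0,I_p)$. The side information
\[
\cS=\bigl(X',(\zeta_i,e_i,g(u_i))_{i\ge2}\bigr)
\]
determines $y_2,\dots,y_m$ and the function $W$, and $\zeta_1$ is independent
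of $(\cS,g)$. For $\sigma>0$, let $\varphi_\sigma$ be the noise density.
Given $\cS$ and $u_1=u$, the label $y_1$ has density
$\rho(y\mid u,\cS)=\E[\varphi_\sigma(y-g(u))\mid\cS]$. We write $\partial$
for the derivative in the first coordinate of $u$.

\begin{lemma}[Fisher information]\label{lem:fisher}
For $\sigma>0$,
\[
\E\bigl[(\partial\log\rho(y_1\mid u_1,\cS))^2\bigm|X',\zeta\bigr]
\le\frac C{(\sigma+W(u_1))^2}.
\]
\end{lemma}

\begin{proof}
Condition on $(X',\zeta)$ and write $u=u_1$. We express the score as a
conditional expectation in two ways.

\emph{Through the noise.} Differentiating under the expectation gives
$\partial\log\rho=\E[\partial g(u)\,e_1/\sigma^2\mid y_1,\cS]$. Its second
moment is at most $L^2/\sigma^2$.

\emph{Through the link.} Let $d$ be admissible in \eqref{eq:W}, with
$f_d(u)\ne0$. Write $\partial_d$ for the derivative in $\xi$ along $d$, and
put $\Xi=-\pi\sum_id_i\tan(\pi\xi_i/2)$, so that $\E\Xi^2\le\pi^2$. The side
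information is constant on the lines $\xi+\R d$. Integrating by parts along
these lines gives $\E[\partial_dF\mid\cS]=-\E[F\,\Xi\mid\cS]$ for
\[
F=\frac{\partial g(u)\,\varphi_\sigma(y-g(u))}{f_d(u)} .
\]
Since $\partial_dg=f_d$,
\[
\partial_dF=\frac{\partial f_d(u)}{f_d(u)}\,\varphi_\sigma(y-g(u))
+\partial\bigl[\varphi_\sigma(y-g(u))\bigr].
\]
Combining the two identities and dividing by $\rho$, we get
\[
\partial\log\rho(y_1\mid u,\cS)
=-\E\Bigl[\frac{\partial g(u)\,\Xi+\partial f_d(u)}{f_d(u)}\Bigm|y_1,\cS\Bigr].
\]
Its second moment is at most $C/f_d(u)^2$. Optimizing over $d$ gives
$C/W(u)^2$. The smaller of the two bounds proves the claim.
\end{proof}

The Gaussian log-Sobolev inequality converts Fisher information into mutual
information \cite{efroimovich1979,aras2019}. This is not enough here, because
$\E W^{-2}$ is infinite for $p\le2$. We therefore reveal a noisy version of
$W$ and use a logarithmic inequality where it is small.

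We need two classical facts. Let $\Pi$ be a law on $\R$ with a positive,
locally Lipschitz density relative to $\mathcal N(0,1)$, and let $S$ be the
logarithmic derivative of this density. Gross's inequality \cite{gross1975}
states that
\begin{equation}\label{eq:gross}
\mathrm{KL}(\Pi\,\|\,\mathcal N(0,1))\le\tfrac12\E_\Pi S^2 .
\end{equation}
Stam's inequality \cite{stam1959} states that the differential entropy of
$\Pi$ is at least $\frac12\log(2\pi e/J)$, where $J=\E_\Pi(S-\zeta)^2$ is its
Fisher information and $\zeta\sim\Pi$. The divergence is thus at most
$\frac12(\log J+\E_\Pi\zeta^2)$. Using $\log J\le2\log R+J/R^2$, we obtain
for every $R\ge1$
\begin{equation}\label{eq:stam}
\mathrm{KL}(\Pi\,\|\,\mathcal N(0,1))
\le\tfrac32\E_\Pi\zeta^2+\log R+R^{-2}\E_\Pi S^2 .
\end{equation}

\begin{lemma}[Leave-one-out information bound]\label{lem:info}
In the model \eqref{eq:channel}, for every $\sigma\ge0$,
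\[
I(\zeta;y\mid X')\le Cm\,\sup_u\E\,\Phi\Bigl(\frac\theta{\sigma+W(u)}\Bigr).
\]
\end{lemma}

\begin{proof}
The left side equals $I(\zeta;y,X')$, which is lower semicontinuous under
weak convergence. The right side increases as $\sigma$ decreases. So it is
enough to treat $\sigma>0$.

\emph{Reduction to one sample.} By the chain rule and symmetry,
\[
I(\zeta;y\mid X')\le\sum_iI\bigl(\zeta_i;y,X',(\zeta_k)_{k\ne i}\bigr)
\le m\,I(\zeta_1;y_1,\cS).
\]

\emph{Revealing the scale.} Let $Z\sim\mathcal N(0,1)$ be independent of
everything else. Put
\[
\overline W=\sigma+W(u_1),\qquad R=\theta e^{-Z}/\overline W,\qquad
\cO=(y_1,\cS,R).
\]
Then $I(\zeta_1;y_1,\cS)\le I(\zeta_1;\cO)$, which is the expected divergence
of the posterior of $\zeta_1$ from $\mathcal N(0,1)$. With
$u(t)=\bar u_1+\theta t\mathbf e_1$, the posterior density relative to
$\mathcal N(0,1)$ is proportional to
\[
t\mapsto\rho(y_1\mid u(t),\cS)\,
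\exp\Bigl(-\tfrac12\log^2\frac\theta{R\,(\sigma+W(u(t)))}\Bigr).
\]
It is positive and locally Lipschitz. Its logarithmic derivative at
$t=\zeta_1$ is
$S=\theta\bigl(\partial\log\rho+Z\,\partial W(u_1)/\overline W\bigr)$.
Lemma~\ref{lem:fisher} and $|\partial W|\le1$ give
\[
\E[S^2\mid X',\zeta,Z]\le C(1+Z^2)\,\theta^2/\overline W^{\,2}
=C(1+Z^2)e^{2Z}R^2 .
\]

\emph{Assembly.} The variable $R$ is part of $\cO$, and it is also a function
of $(X',\zeta,Z)$. Apply \eqref{eq:gross} to the posterior when $R<1$, and
\eqref{eq:stam} when $R\ge1$. This yields
\begin{align*}
I(\zeta_1;\cO)
&\le\E\bigl[S^2\min\{1,R^{-2}\}\bigr]
+\E\bigl[(\tfrac32\zeta_1^2+\log R)\one\{R\ge1\}\bigr]\\
&\le C\,\E\bigl[\bigl((1+Z^2)e^{2Z}+\zeta_1^2+1\bigr)\Phi(R)\bigr].
\end{align*}
Now $\Phi(R)\le e^{2|Z|}\Phi(\theta/\overline W)$, and $u_2,\dots,u_m$ are
independent of $(\bar u_1,\zeta_1,Z)$. Integrating over $u_2,\dots,u_m$ first
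proves the lemma.
\end{proof}

\subsection{Minimax optimality}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $g_0\in\cG(\alpha,L/2)$, $m\ge4n$ and $\sigma\in[0,1]$. Let
Assumption~\ref{as:design} hold, with independent $\mathcal N(0,\sigma^2)$
noise. For every estimator $\widehat V$ there are a frame $U$ and a link
$g\in\cG(\alpha,L)$, with $\norm{g-g_0}_\infty\le a_m$, such that
\[
\Prob\{\dist(\widehat V,U)\ge c\,\eps_*\}\ge\tfrac1{10}.
\]
\end{theorem}

\begin{proof}
The Gilbert--Varshamov bound gives a set $\mathcal B$ of unit vectors
supported on the last $n-p$ coordinates, at mutual distance at least $1$,
with $|\mathcal B|\ge e^{(n-p)/8}$. In particular $|\mathcal B|\ge2$ and
$\log|\mathcal B|\ge cn$. Let $\theta=t\eps_*$ for a constant $t\le\frac14$.
Since $\eps_*\le2$, we have $\theta\le\frac12$. For $\beta\in\mathcal B$ put
\[
U_\beta=\bigl[\sqrt{1-\theta^2}\,\mathbf e_1+\theta\beta,\ \mathbf e_2,\
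\dots,\ \mathbf e_p\bigr].
\]
For $\beta\ne\beta'$,
$\dist(U_\beta,U_{\beta'})^2=1-(1-\theta^2\norm{\beta-\beta'}^2/2)^2
\ge\theta^2/2$.

Draw $\beta$ uniformly, and draw $g$ independently as above. Let $X$ be the
input matrix, let $X'$ be its first $p$ columns, and let $\zeta=X\beta$. Then
$\zeta$ is standard normal and independent of $(X',g,e)$, and the labels
follow \eqref{eq:channel}. They depend on $(\beta,X)$ only through
$(X',\zeta)$. By Lemmas~\ref{lem:info}, \ref{lem:small}
and~\ref{lem:calc}(b),
\[
I(\beta;X,y)=I(\beta;y\mid X)\le I(\beta,X;y\mid X')=I(\zeta;y\mid X')
\le C\cJ_m(t\eps_*)\le C\sqrt t\,n .
\]
Choose $t$ so that this is less than $0.4\log|\mathcal B|$.

Suppose that $\dist(\widehat V,U_\beta)<\theta/3$ with probability above
$0.9$. The nearest hypothesis then identifies $\beta$ with probability above
$0.9$. Fano's inequality gives
$I(\beta;X,y)\ge0.9\log|\mathcal B|-0.33\ge0.4\log|\mathcal B|$, a
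contradiction. Hence the claim holds for some $(\beta,g)$.
\end{proof}

\begin{corollary}[Rates]\label{cor:rates}
Let $L\ge6\sqrt p$, $m\ge Cn\log n$ and $\sigma\in[0,1]$. Consider the
smallest error that an estimator can guarantee with probability $0.95$ under
Assumptions~\ref{as:design}--\ref{as:noise}. It is of order \eqref{eq:rate},
and the same is true if the noise is known to be $\mathcal N(0,\sigma^2)$.
For noiseless data it is of order
\[
\frac n{m^{1+\alpha}\log^{\lfloor\alpha\rfloor-1}(m/n)}\quad(p=1),\qquad
\sqrt{\frac n{m^{1+\alpha}\log(m/n)}}\quad(p=2),\qquad
\sqrt{\frac n{m^{1+2\alpha/p}}}\quad(p\ge3).
\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower} with
$g_0(u)=\sum_j\sin u_j$, and Lemma~\ref{lem:calc}(c).
\end{proof}

\begin{remark}[The cost of an unknown link]
The parametric error $\sigma\sqrt{n/m}$ is attainable exactly when
$\sigma\gtrsim m^{-\alpha/p}$. For $p\ge3$, error $\eps$ takes
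\[
m\asymp\sigma^2n/\eps^2+(n/\eps^2)^{p/(p+2\alpha)}
\]
samples, whenever this quantity exceeds $Cn\log n$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the minimax error for the hidden subspace of a Gaussian
multi-index model, from constant noise down to none. One quantity governs
both bounds: how precisely the other samples determine the link at a given
sample. Typical samples decide the rate when $p\ge3$. Close pairs at all
scales contribute equally when $p=2$, and rare tight clusters dominate when
$p=1$. Our upper bound does not cover $n\lesssim m\lesssim n\log n$, and HCR
takes $\sigma$, $\alpha$ and $L$ as inputs. It would be interesting to remove
these restrictions, and to treat non-Gaussian inputs and links with
$\alpha\le1$.

\appendix

\section{The pilot estimate}\label{app:pilot}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
All $L^2$ norms are taken under the standard Gaussian measure. Since
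$\alpha>1$, the Arzel\`a--Ascoli theorem shows that $\cG=\cG(\alpha,L)$ is
relatively compact in $C^1_{\mathrm{loc}}$. Its members are bounded by
$L(1+\norm u)$, so it is also totally bounded in $L^2$.

\emph{Identifiability.} We claim that there is $\delta_1>0$, independent of
$n$, such that $(V,\nabla f)$ is $\eps_0$-accurate whenever $f,g\in\cG$ and
$\norm{f(V^\top\cdot)-g(U^\top\cdot)}_{L^2}\le\delta_1$. The statement
involves only the joint span of $U$ and $V$, so we may take $n=2p$. If it
fails, take counterexamples with $\delta_1\to0$. Pass to a subsequence along
which the frames converge and the links converge in $C^1_{\mathrm{loc}}$. The
limits satisfy $f(V^\top x)=g(U^\top x)$ for all $x$, and hence
\[
V\,\E[\nabla f\nabla f^\top]\,V^\top=U\,\E[\nabla g\nabla g^\top]\,U^\top .
\]
By dominated convergence, both expectations are at least $L^{-2}I$. Thus
$V=UO$ for an orthogonal $O$, and $f=g(O\,\cdot)$. With this $O$, late terms
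of the subsequence are $\eps_0$-accurate, a contradiction.

\emph{Least squares.} Fix a finite $\delta$-net $\cG_\delta\subset\cG$ in
$L^2$. Minimize
\[
\frac1N\sum_i\bigl(\psi_{1/\delta}(y_i)-f(V^\top x_i)\bigr)^2
\]
over $(V,f)\in\mathcal V\times\cG_\delta$, and return $(V,\nabla f)$. Let
$F^*(x)=g(U^\top x)$ and $\widetilde F(x)=\E[\psi_{1/\delta}(y)\mid x]$. Then
$|\widetilde F-F^*|\le\delta\,\E[y^2\mid x]$, so
$\|\widetilde F-F^*\|_{L^2}\le C\delta$. If $\dist(V,U)\le\delta$, then
$\norm{V-UO}_F\le\sqrt2\,\delta$ for some orthogonal $O$. Some candidate is
therefore within $C\delta$ of $F^*$.

The squared residuals are sub-exponential, with norm at most $C/\delta^2$. By
Bernstein's inequality, all empirical risks are within $\delta^2$ of their
means, except with probability $C'|\mathcal V|e^{-c'N}$. The mean risk is a
constant plus the squared $L^2$ distance to $\widetilde F$. So the minimizer
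is within $C\delta$ of $F^*$, and we choose $\delta$ with
$C\delta\le\delta_1$.
\end{proof}

\section{Small-ball bounds}\label{app:small}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $u_{(1)},u_{(2)},\dots$ be the points $u_2,\dots,u_m$ in order of
distance from $u$. Put $\gamma_i=\min\{1,\mu\|u_{(i)}-u\|\}$, with
$\gamma_i=1$ if there is no $i$th point.

\emph{A bump that vanishes at the other samples.} Choose $j\ge0$ with
$3\sqrt p\le2^j\gamma_{r+1}<6\sqrt p$, and choose $k\in\mathbb Z^p$ with
$t_0=2^j\mu u-k\in[-\frac12,\frac12]^p$. Let $t_i=2^j\mu u_{(i)}-k$, and let
$r'$ be the number of $i\le r$ with $\gamma_i<1$. If $t_i$ lies in the
support of $\chi$, then $\norm{t_i-t_0}\le2.5\sqrt p<2^j\gamma_{r+1}$, so
$i\le r'$. The polynomial
\[
P(t)=\prod_{i\le r'}\Bigl\langle t-t_i,\frac{t_0-t_i}{\norm{t_0-t_i}}\Bigr\rangle
\]
has degree at most $r$ and coefficients bounded by $C$. It vanishes at
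$t_1,\dots,t_{r'}$, and
$P(t_0)=\prod_{i\le r'}2^j\gamma_i\ge c\prod_{i\le r}2^j\gamma_i$. Use its
normalized coefficients, placed in block $(j,k)$, as $d$ in \eqref{eq:W}.
This gives
\begin{equation}\label{eq:Wlow}
W(u)\ge c\,a_m\,\gamma_1\cdots\gamma_r\,\gamma_{r+1}^\nu .
\end{equation}

\emph{An improvement in the plane.} Let $p=2$, $r\ge2$ and $\gamma_2<1$. Let
$\varsigma$ be the absolute sine of the angle between $t_1-t_0$ and
$t_2-t_0$. We may replace the first two factors of $P$ by the signed distance
to the line through $t_1$ and $t_2$. Its modulus at $t_0$ is at least
$\norm{t_1-t_0}\varsigma/2$. So the right side of \eqref{eq:Wlow} may be
multiplied by
\[
\max\{1,\varsigma\gamma_{r+1}/\gamma_2\}
\ge(\varsigma\gamma_{r+1}/\gamma_2)^\kappa,
\qquad\kappa=\frac{1-\nu}2\in(0,\tfrac12).
\]
Since $\gamma_2\le\dots\le\gamma_{r+1}\le1$, it follows that
\begin{equation}\label{eq:Wplane}
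W(u)\ge c\,a_m\gamma_1Y,\qquad
Y=\varsigma^\kappa(\gamma_2\cdots\gamma_{r+1})^{1-\kappa/r}.
\end{equation}
If $r=1$ or $\gamma_2=1$, then \eqref{eq:Wplane} holds with $\varsigma=1$,
directly from \eqref{eq:Wlow}.

\emph{Small-ball probabilities.} Let $\Gamma=\gamma_1Y$ if $p=2$, and
$\Gamma=\gamma_1\cdots\gamma_r\gamma_{r+1}^\nu$ otherwise. Fix $s<1$. If
$\Gamma\le s$, then exactly $l$ of $\gamma_1,\dots,\gamma_{r+1}$ are below
$1$, for some $1\le l\le r+1$. The vectors $\mu(u_i-u)$ are independent with
density at most $1/m$, and there are at most $m^l$ ordered choices of the $l$
nearest points. The probability for a given $l$ is therefore at most the
Lebesgue measure of the $l$-tuples in the unit ball for which $\Gamma\le s$.
Here $\Gamma$ is evaluated with $\gamma_i$ equal to the norm of the $i$th
vector for $i\le l$, and $\gamma_i=1$ for $i>l$.
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
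\item For $p=1$ the measure is at most
$2^l\,\Prob\{\omega\,\omega_{r+1}^\nu\le s\}$. The distribution function of
$\omega$ is concave, so this is at most $2^l\,\Prob\{\omega\le s\}/(1-\nu)$.
\item For $p=2$ use polar coordinates, and integrate first over
$\gamma_1\le s/Y$. The result is at most $s^2$ times the integral of $Y^{-2}$
over the other variables. That integral is finite, because
$2(1-\kappa/r)<2$ and $2\kappa<1$.
\item For $p\ge3$ the function $\Gamma^{-5/2}$ is integrable, so the measure
is at most $Cs^{5/2}$.
\end{itemize}
Thus $w=W(u)/a_m$ satisfies $\Prob\{w\le s\}\le C\,\Prob\{\omega\le s\}$ for
$p\le2$, and $\Prob\{w\le s\}\le Cs^{5/2}$ for $p\ge3$, for all $s>0$. By
\eqref{eq:layer} and \eqref{eq:Lambda}, and by summing over dyadic ranges of
$w$,
\begin{equation}\label{eq:moments}
\E(\tau+w)^{-2}\le C\Lambda(\tau)\quad(\tau>0),\qquad
\E\bigl[\sqrt{\tau/w}\;\one\{w<\tau\}\bigr]\le C\tau^2\Lambda(\tau)
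\quad(0<\tau\le3).
\end{equation}

\emph{Assembly.} Put $\tau=(\sigma+\theta)/a_m$. If $\sigma\ge\theta/2$, then
\[
\Phi\Bigl(\frac\theta{\sigma+W(u)}\Bigr)\le\frac{9\,(\theta/a_m)^2}{(\tau+w)^2}.
\]
If $\sigma<\theta/2$, then $\theta\le\sigma+a_m$ implies
$\tau\le\frac32\theta/a_m\le3$, and
\[
\Phi\Bigl(\frac\theta{\sigma+W(u)}\Bigr)
\le\frac{4\,(\theta/a_m)^2}{(\tau+w)^2}+\sqrt{\tau/w}\;\one\{w<\tau\}.
\]
In both cases \eqref{eq:moments} bounds the expectation by
$C(\theta/a_m)^2\Lambda(\tau)=C\cJ_m(\theta)/m$.
\end{proof}

\end{document}
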